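\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\DI}{I(Y^n\to X^n\,\|\,Z^n)}

\begin{document}

\title{On Conditional Markovicity via Data Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators of directed information commonly treat the receiving process as Markov, although only the joint process is known to be. A theorem of Schamberg and Coleman describes when this is justified. We give a simpler proof: both sufficient conditions follow from the data processing inequality, and the converse is read off the factorization of the network. For joint Markov order two or more, the theorem is false as printed and needs two amendments. Its pairwise independence condition must be read as the joint independence that the original proof uses, and its converse has one family of exceptions, which we determine exactly. Counterexamples show that neither amendment can be omitted. We also prove the accompanying measure zero theorem for every order.
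\end{abstract}

\section{Introduction}
Many estimators of the directed information (DI) \cite{marko,massey} from a process $Y$ to a process $X$ use a finite window of the past \cite{jiao,ks}. They are biased when $X$ has memory beyond that window, which can happen even if $X$, $Y$, and the side information $Z$ are jointly Markov of order $d$. The main theorem of Schamberg and Coleman \cite[Thm.~1]{sc} makes three assertions about this memory. First, if the DI vanishes, then $X$ is conditionally Markov of order $d$. Second, if the samples of $Y$ are independent given those of $(X,Z)$, then the order is at most $2d$. Third, in all other cases no finite window d-separates $X$ from the remote past. The theorem is restated in \cite{sc2}, and this line of work is surveyed in \cite[Sec.~3.1.2]{survey}. We know of no other approach to its proof.

Related questions have long been studied for functions of Markov chains. Birch \cite{birch} bounded the entropy rate of such a function by replacing the remote past with one hidden state. Geiger and Temmel \cite[Thm.~9]{gt} showed that the resulting upper and lower bounds meet exactly when the chain is strongly lumpable of the corresponding order. Gurvits and Ledoux \cite{gl} showed that lumpable chains are nowhere dense.

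Our argument makes Birch's replacement at both ends of the window: one hidden block replaces the past, and another replaces the future. The proof of the second assertion in \cite{sc} expands the predictive distribution over hidden values, factors the posterior, truncates each factor, and sums again. Here that calculation becomes two inequalities, which need no network and only one instance of the independence hypothesis. For the third assertion we keep the idea of \cite{sc} of repeating a link between two samples of $Y$ backward in time. We find that link directly in the factorization, without using the theorem that d-separation implies independence.

For $d\ge2$ the printed statement is false, so we cannot prove it verbatim. We prove the first assertion as printed. We prove the second under the joint independence used in \cite[Eq.~(9)]{sc}, and as printed when $d=1$. We prove the third in every case in which it is true, which includes $d=1$ and all processes without side information. The counterexamples are collected in Section~\ref{sec:ex} and play no part in the proof.

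\section{Preliminaries}
\subsection{Notation}
The processes $X$, $Y$, and $Z$ are discrete and jointly stationary, and are extended to all integer times. Absent side information is represented by a constant $Z$. We write $X_j^k=(X_j,\dots,X_k)$ and $X^k=X_1^k$, use lower case for realizations, and set
\[
W_t=(X_t,Z_t),\qquad V_t=(X_t,Y_t,Z_t).
\]
Throughout, $V$ is $d$-Markov, meaning Markov of order at most $d$. Thus, given $d$ consecutive samples of $V$, the earlier samples are independent of the later ones. This remains true after conditioning on further variables from either side.

\subsection{Directed Information}
The causally conditional DI is
\begin{equation}\label{di}
\DI=\sum_{i=1}^n I(Y^i;X_i\mid W^{i-1},Z_i).
\end{equation}
The process $X$ is \emph{conditionally $l$-Markov given $Z$} if the law of $X_i$ given $(W^{i-1},Z_i)$ depends only on $(W_{i-l}^{i-1},Z_i)$. By stationarity, this means that
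\begin{equation}\label{cm}
I(P;X_{l+1}\mid W^l,Z_{l+1})=0
\end{equation}
for every finite past $P=W_{-m}^0$.

We use the data processing inequality in the following form: if $I(A;B\mid U,C)=0$, then
\begin{equation}\label{dp}
I(A;B\mid C)\le I(A,U;B\mid C)=I(U;B\mid C).
\end{equation}

\subsection{Bayesian Networks}
A directed acyclic graph is a \emph{Bayesian network} for a distribution if the distribution is the product of the conditional laws of the nodes given their parents. A node together with its parents is called its \emph{family}, so each factor involves a single family.

We use the description of d-separation in \cite{lauritzen}. Given disjoint sets of nodes $A$, $B$, and $C$, \emph{retain} these nodes and their ancestors, and \emph{link} any two members of the family of a retained node. Then $C$ d-separates $A$ from $B$ if every path of links from $A$ to $B$ meets $C$.

\section{Characterization of Conditional Markovicity}
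\subsection{Network Representation}
Following \cite{sc}, let $G$ have nodes $X_t,Y_t,Z_t$ for $t\ge1$. For $S,S'\in\{X,Y,Z\}$ and $1\le k\le d$, it has the edge $S_{t-k}\to S'_t$ when
\begin{equation}\label{edges}
I\bigl(S_{t-k};S'_t\mid V_{t-d}^{t-1}\setminus S_{t-k}\bigr)>0,
\end{equation}
a condition that does not depend on $t$.

Assumption (A1) of \cite{sc} is that $X_t,Y_t,Z_t$ are pairwise independent given $V_{t-d}^{t-1}$. It is introduced there in order to treat $G$ as a Bayesian network for each $V^n$, a premise of both the third assertion and its original proof. We state this premise explicitly and make no other use of (A1).

For $S\in\{X,Y,Z\}$, define the set of lags
\[
L_S=\{k\ge0: Y_{t-k}\text{ is in the family of }S_t\},\qquad t>d.
\]
Then $0\in L_Y$, while $L_X,L_Z\subseteq\{1,\dots,d\}$.

\subsection{Conditions for Markovicity and d-Separation}
The independence condition printed in \cite{sc} is
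\begin{equation}\label{pair}
I(Y_j;Y_k\mid W^i)=0\quad\text{for all }1\le j<k\le i.
\end{equation}
The proof there writes the posterior of several samples of $Y$ as a product, which treats \eqref{pair} as the joint condition
\begin{equation}\label{joint}
p(y^i\mid w^i)=\prod_{j=1}^i p(y_j\mid w^i)\quad\text{for all }i.
\end{equation}
The following is \cite[Thm.~1]{sc} with this reading, and with the exception \eqref{exc} added.

\begin{theorem}\label{main}
Let $(X,Y,Z)$ be jointly stationary and $d$-Markov.

\emph{(a)} If $\DI=0$ for some $n>d$, then $X$ is conditionally $d$-Markov given $Z$.

\emph{(b)} If \eqref{joint} holds, or merely $I(Y^d;Y_{d+1}^{2d}\mid W^{2d})=0$, then $X$ is conditionally $2d$-Markov given $Z$.

\emph{(c)} Let $G$ be a Bayesian network for the process. Suppose that $\DI>0$ for some $n$ and that \eqref{joint} fails, as it does whenever \eqref{pair} fails. Then $W_{i-l}^{i-1}$ does not d-separate $X_i$ from $W^{i-l-1}$ for any $l\ge1$ and $i>l+2d$, unless
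\begin{equation}\label{exc}
L_Y=\{0\},\quad L_X=\{a\},\quad L_Z\subseteq\{a,\dots,d\}
\end{equation}
for some $a$. If \eqref{exc} holds, there is d-separation with $l=2d$.
\end{theorem}

\begin{proof}
Let $P=W_{-m}^0$.

(a) Given $W^d$, the block $Y^d$ completes $d$ consecutive samples of $V$. So \eqref{dp} lets it replace the past:
\[
I(P;X_{d+1}\mid W^d,Z_{d+1})\le I(Y^d;X_{d+1}\mid W^d,Z_{d+1}).
\]
The right side is at most term $d+1$ of \eqref{di}, which is zero.

(b) In the same way, given $W^{2d}$, the block $Y^d$ replaces the past and the block $Y_{d+1}^{2d}$ replaces the future:
\begin{equation}\label{key}
\begin{aligned}
I(P;W_{2d+1}\mid W^{2d})&\le I(Y^d;W_{2d+1}\mid W^{2d})\\
&\le I(Y^d;Y_{d+1}^{2d}\mid W^{2d}).
\end{aligned}
\end{equation}
The right side is zero, so the chain rule gives \eqref{cm} with $l=2d$.

(c) If $L_X$ were empty, the law of $X_i$ given $(V^{i-1},Y_i,Z_i)$ would depend only on $W^{i-1}$, and \eqref{di} would vanish. So let $a=\max L_X$. If every $L_S$ had at most one element, each factor of $p(v^i)$ would involve at most one sample of $Y$, and fixing $w^i$ would give \eqref{joint}. So some $L_S$ has at least two elements.

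Unless \eqref{exc} holds, we can choose such an $S$ with $b=\min L_S<a$: take $Y$ or $X$ if possible, and $Z$ otherwise. Let $b+\tau$ be another element of $L_S$. For $\tau<t\le i-a$, the family of $S_{t+b}$ contains $Y_t$ and $Y_{t-\tau}$. The node $S_{t+b}$ is retained, since it either belongs to $W^{i-1}$ or is the parent $Y_t$ of $X_{t+a}$. Choosing $r$ with $l<r\tau\le l+d$, we obtain the path of links
\[
X_i,\ Y_{i-a},\ Y_{i-a-\tau},\ \dots,\ Y_{i-a-r\tau},\ X_{i-r\tau}.
\]
It ends in $W^{i-l-1}$ and avoids $W_{i-l}^{i-1}$.

If \eqref{exc} holds, then $X_i$ is the only retained child of $Y_{i-a}$, and $X_i$ has no retained child. Every link leaving $\{X_i,Y_{i-a}\}$ therefore ends at a parent of one of these two nodes, and so in $W_{i-2d}^{i-1}$.
\end{proof}

Under the hypotheses of (c), the exception \eqref{exc} forces $|L_Z|\ge2$. It therefore cannot occur when $d=1$ or when $Z$ is absent. For $d=1$, the weaker hypothesis in (b) is an instance of \eqref{pair}, so all three assertions hold as printed.

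The network premise in (c) cannot be dropped. If $d=2$, $Y$ is one fair bit repeated forever, and $X$ consists of independent noisy copies of it, then the DI is positive and \eqref{pair} fails, yet \eqref{edges} produces no edges. One can, however, allow an arbitrary initial factor $p(v^d)$ and require the factorization only after time $d$. The proof is unchanged if the two hypotheses of (c) are imposed on the terms $i>d$ of \eqref{di} and on the law of $Y_{d+1}^i$ given $(W^i,Y^d)$.

\subsection{Completeness of d-Separation}
Now let the alphabets be finite, and let $X_t,Y_t,Z_t$ be drawn independently given $V_{t-d}^{t-1}$. Their free transition probabilities form a vector $\theta\in\mathbb R^N$. For $d=1$, \cite[Thm.~2]{sc} states that conditional Markovicity without d-separation occurs only on a null set of $\theta$. That set is empty if $X$ or $Y$ has a one-letter alphabet, and the next theorem covers all other cases. We follow the polynomial method of \cite{meek,sc}. The example that the method requires, omitted in \cite{sc}, is supplied by the even shift of Weiss \cite{weiss}.

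\begin{theorem}
Let $d\ge1$, and let the alphabets of $X$ and $Y$ each contain two letters $0$ and $1$. For Lebesgue almost every $\theta$, the process $X$ is not conditionally Markov of any order given $Z$.
\end{theorem}

\begin{proof}
Let $Q$ be the transition matrix on blocks of length $d$, and let $J$ be the all-ones matrix. Suppose that $Q$ has a unique invariant law $\pi$, as it does for all interior $\theta$. Then $M=\mathrm{Id}-Q+J$ is invertible. Indeed, if $uM=0$, summing the coordinates gives $u\mathbf 1=0$, so $uQ=u$, and $u$ is a multiple of $\pi$ with sum zero. Hence $\pi=\mathbf 1^{\mathsf T}M^{-1}$, and every word probability is a polynomial in $\theta$ divided by $\det M$.

Fix a letter $z$. Let $[s]$ be the probability that $X$ spells the word $s$ while $Z$ stays at $z$, with $*$ standing for an unrestricted letter. A conditionally Markov process is conditionally $l$-Markov for some odd $l$, and then
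\[
[0\,1^l\,0]\,[1^l\,*]=[0\,1^l\,*]\,[1^l\,0].
\]
After multiplication by $(\det M)^2$ this is a polynomial equation. A nonzero polynomial vanishes only on a null set \cite{okamoto}, and there are countably many $l$. It thus suffices to violate these equations at one $\theta$ with a unique invariant law.

Set $Z_t=z$. If $(X_{t-1},Y_{t-1})=(1,0)$, set $(X_t,Y_t)=(1,1)$. Otherwise set $Y_t=0$ and let $X_t$ be a fair bit. The block of $d$ copies of $(0,0,z)$ is reachable from every block, so the invariant law is unique. The sequence $X$ is a random concatenation of the words $0$ and $11$. For odd $l$, the left side above is therefore zero and the right side is positive.
\end{proof}

\section{Bounding the Estimation Bias}
Inequality \eqref{key} is also useful when its right side is positive. Let $\bar I=\lim_n\frac1n\DI$ be the DI rate. An estimator with window $2d$ targets the truncated rate \cite{ks,sc}
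\[
\bar I_T^{(2d)}=I(Y^{2d+1};X_{2d+1}\mid W^{2d},Z_{2d+1}).
\]

\begin{corollary}
For a jointly stationary $d$-Markov process on finite alphabets,
\[
0\le\bar I_T^{(2d)}-\bar I\le I(Y^d;Y_{d+1}^{2d}\mid W^{2d}).
\]
\end{corollary}

\begin{proof}
Write both rates as differences of conditional entropies. The entropies conditioned on $Y$ agree, because $V$ is $d$-Markov. What remains is $\lim_m I(W_{-m}^0;X_{2d+1}\mid W^{2d},Z_{2d+1})$, which is bounded by the chain rule and \eqref{key}.
\end{proof}

\section{Counterexamples}\label{sec:ex}
The first two examples show that \eqref{pair} cannot replace \eqref{joint} in Theorem~\ref{main}(b). They use two classical sources of pairwise independence: random affine functions (see \cite{joffe}) and Bernstein's parity example. The third shows that the exception \eqref{exc} occurs. All three satisfy (A1), since at most one coordinate of $V_t$ is random given $V_{t-d}^{t-1}$.

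\begin{example}[Second assertion, every $d\ge2$]
Take a prime $q\ge2d$. Cut time into blocks with positions $0,\dots,q+1$, using a uniform random offset, and let $Z_t$ be the position of $t$. Give each block an independent uniform affine function $f:\mathbb F_q\to\mathbb F_q$. At positions $0$ and $q+1$, let $X_t=f$ and let $Y_t$ be blank. At position $s\in\{1,\dots,q\}$, let $Y_t=f(s)$ and let $X_t$ be blank. Two values determine $f$, so $V$ is $2$-Markov and hence $d$-Markov.

Given $W^i$, the functions of different blocks are independent, and each is either known or uniform. The values of a uniform affine function at two distinct points are independent, so \eqref{pair} holds. Term $3$ of \eqref{di} is positive, since time $3$ may have position $q+1$. At that position $X_t$ equals $X_{t-q-1}$, yet it is uniform given $Z$ and the $q$ preceding samples of $X$. Thus $X$ is not conditionally $2d$-Markov given $Z$.
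\end{example}

\begin{example}[Second assertion, without side information]
Let $Y_t=(A_t,B_t,C_t)$, where all the bits are independent and fair, and put
\[
T_t=A_t\oplus B_{t-1}\oplus C_{t-2},\qquad X_t=T_{t-1}+T_{t-2},
\]
so that $X_t\in\{0,1,2\}$. The pair $(X,Y)$ is $4$-Markov. The $T_t$ are independent fair bits, so each term of \eqref{di} with $i\ge5$ is at least one bit.

Given the whole sequence $T$, the triples $(A_t,B_{t-1},C_{t-2})$ are independent, and any two bits of a triple are independent and fair. A pair $(Y_j,Y_k)$ contains at most two bits of each triple. It is therefore uniform and independent of $X$, which gives \eqref{pair}. For even $l$, however, the letter of $X$ following $0\,1^l$ is uniform on $\{0,1\}$, while the letter following $2\,1^l$ is uniform on $\{1,2\}$. So $X$ is not Markov of any order.

Zero probabilities are not the cause of the failure. Replace each $X_t$ independently by a uniform letter with a small probability. All transition probabilities become positive, and \eqref{pair} still holds. By continuity, the DI stays positive and $X$ is still not $8$-Markov.
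\end{example}

\begin{example}[Third assertion, every $d\ge2$]
Let $Y_t=(A_t,B_t)$, where all the bits are independent and fair, and put
\[
X_t=A_{t-1},\qquad Z_t=B_{t-d+1}\oplus B_{t-d}.
\]
The bits $X_1,Z_1,\dots,Z_d$ are fair, mutually independent, and independent of $(Y_t)_{t\ge1}$. Hence \eqref{edges} gives $X_t$ the parent $Y_{t-1}$, gives $Z_t$ the parents $Y_{t-d+1}$ and $Y_{t-d}$, and gives no other edges. Every later sample of $X$ or $Z$ is a function of its parents, so $G$ is a Bayesian network.

Term $2$ of \eqref{di} is one bit. So is $I(Y_1;Y_2\mid W^{d+1})$, since $Z_{d+1}=B_1\oplus B_2$, and thus \eqref{pair} fails. Nevertheless \eqref{exc} holds with $a=1$, and the window of length $2d$ d-separates $X_i$ from the remote past. The argument in \cite{sc} misses this case because the common child of two samples of $Y$ need not be retained.
\end{example}

\end{document}
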